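\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mifa}{\texttt{MIFA}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sZ}{\mathsf{Z}}
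\allowdisplaybreaks

\title{The Additive Cost of Staleness in Federated Learning\\
under Dependent Device Unavailability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning must cope with devices that disappear for many rounds. The \mifa{} algorithm of Gu et al.\ replaces each missing update by the last one stored. When availability is dependent across rounds, existing analyses of this rule shrink the learning rate with the length $\tau$ of the absences, and need at least about $\kappa\tau$ rounds at condition number $\kappa$. We show that, for convex local losses, the relevant time scale is instead the window $d$ within which a return can be forecast. With exact gradients, \mifa{} converges in $\tO(\tau+d\Gamma\kappa)$ rounds, where $\Gamma$ measures how strongly returns cluster. The theorem allows non-stationary and partly adversarial availability, and it extends to stochastic gradients and local steps. We prove that $d=1$ for on/off Markov devices, however long their sessions, and that $d$ is at most the mixing time, up to a logarithm, for every uniformly mixing process. In particular, the stochastic average gradient method along a random walk on an $N$-vertex expander needs $\tO(N+\kappa)$ steps, where earlier analyses give $\tO(N\kappa)$. We also show that the rate is tight for \mifa{}, and that neither our forecast condition nor local convexity can be dropped.
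\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains one model on data that stay on many devices \cite{mcmahan}. The server does not decide when a device is online. A phone may contribute for a while and then vanish for hundreds of rounds. Since devices hold different data, averaging only the updates that arrive optimizes the wrong objective.

Gu, Huang, Zhang and Huang \cite{gu} addressed this problem with \mifa{}, which stores the latest update of every device and steps along the average of the stored updates. The method neither waits nor estimates participation probabilities. Its guarantee, however, uses a learning rate inversely proportional to the length $\tau$ of the absences. Gu et al.\ asked whether the dependence of their bound on the longest absence comes from the method or from the analysis.

Two special cases give very different answers. With exact gradients and adversarial absences of length at most $\tau$, \mifa{} is the incremental aggregated gradient method (IAG), for which the known bound is $\tO(\kappa\tau)$ rounds \cite{vanli}. If one device is drawn uniformly and independently in each round, it is the stochastic average gradient method (SAG). Then $\tau\approx N$, yet only $\tO(\kappa+\tau)$ rounds are needed \cite{sag}. Availability in FL lies between these cases: it comes in sessions, follows daily cycles, and differs among devices. To our knowledge, all analyses of the method in this range treat staleness as an error, and so inherit the product $\kappa\tau$ \cite{gu,even,zhu}.

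We prove one theorem that covers both extremes and the range between them. The length of the absences enters the optimization cost additively. What multiplies $\kappa$ is the time scale on which returns can be forecast, together with a factor for their tendency to cluster. We make the following contributions.

\begin{itemize}
\item We introduce a \emph{forecast condition}. It says that, when time is counted in windows of $d$ rounds, a device that misses a window is more likely to return sooner than later. It requires neither stationarity nor independence, and it places no restriction on timing inside a window.
\item We prove that \mifa{} converges in $\tO(\tau_*+d\Gamma\kappa)$ rounds under this condition, where $\tau_*$ is the time scale of the longest absences (see Section~\ref{sec:cvx} for definitions). With noise, the leading statistical term keeps its linear speedup and its dependence on the average staleness.
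\item We verify the condition for devices with random wake-ups and adversarial sessions, and for all uniformly mixing processes. For independent devices with mixing time $m$, the bound is $\tO(m\kappa+\tau_*(1+\kappa/N))$.
\item We give a matching lower bound for \mifa{}. We also show that the learning rate must again be $\cO(1/(\tau L))$ if forecasts are flat or if the local losses are non-convex.
\end{itemize}

\section{Related work}

\paragraph{Federated learning.}
A method close to \mifa{} was proposed independently in \cite{yan}. Other methods with memory assume uniform sampling \cite{scaffold,fedvarp} or reweight updates by participation probabilities \cite{fedstale}. Arbitrary, periodic and non-stationary participation are studied, for other algorithms, in \cite{wangji,crawshaw,xiang}.

\paragraph{Aggregated gradient methods.}
IAG was introduced in \cite{blatt}. The $\tO(N+\kappa)$ bound for SAG in \cite{sag} has a computer-aided proof for uniform independent sampling. SAGA attains additive bounds under general independent sampling by using the probabilities to remove bias \cite{qian}.

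The works closest to ours are those of Even \cite{even} and of Zhu, Heath and Mitra \cite{zhu}. The first runs SAG along a Markov chain and proves a rate proportional to the hitting time. The second treats independent, Markov and deterministic sampling together by bounding the delay, and its complexity is $\kappa$ times that bound. Neither assumes convex components. Proposition~\ref{prop:nonconvex} shows that this difference is essential. Hendrikx \cite{hendrikx} handles random walks differently, by updating only once per mixing time.

\paragraph{Asynchronous optimization.}
For shared data, the maximum delay can be replaced by the number of workers \cite{mishchenko}. Optimal time complexities for heterogeneous data are known when only the average objective is assumed smooth \cite{tyurin}. The lower bounds there and in \cite{even} are stated for that larger class, so they do not conflict with our results.

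\paragraph{Sources of the technique.}
We treat the aggregated gradient as a velocity, as in the heavy-ball method \cite{polyak}. The principle that a decreasing memory kernel dissipates energy is classical in viscoelasticity \cite{dafermos}, and our energy was suggested by the multipliers of Zames and Falb \cite{zames}. We view stored gradients as lower models, as in \cite{mairal}. Our treatment of reused noise follows \cite{gu}, and the drift estimate is standard \cite{scaffold}. Counting the starts of clusters, as in Appendix~\ref{app:mix}, is a familiar device for hitting times \cite{aldous}.

\section{Problem Setup}

We minimize
\[
f(w)=\frac1N\sum_{i=1}^N f_i(w)
\]
over a Euclidean space, where device $i$ can sample stochastic gradients $\tilde\nabla f_i$. Let $\cA(t)$ be the set of devices active in round $t=0,1,\dots$. As in \cite{gu}, every device reports once at the start, so $\cA(0)=[N]$. The number of inactive rounds is
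\[
\tau(t,i)=t-\max\{s\le t: i\in\cA(s)\}.
\]
The sets $\cA(t)$ form a random process adapted to a filtration $(\cF_t)$, which may include hidden states. We assume that $\cF_\infty$ is independent of the gradient samples. With exact gradients this is no restriction, and availability may then depend on all past iterates.

\section{Memory-augmented Impatient Federated Averaging}

We study \mifa{} with a constant server learning rate $\eta$ and a constant local learning rate $\gamma\ge0$. In round $t$, each active device sets $w^i_{t,0}=w_t$ and runs $K$ steps $w^i_{t,j+1}=w^i_{t,j}-\gamma\tilde\nabla f_i(w^i_{t,j})$. The server then updates
\[
G^i_t=\begin{cases}\frac1K\sum_{j=0}^{K-1}\tilde\nabla f_i(w^i_{t,j}),& i\in\cA(t),\\ G^i_{t-1},& i\notin\cA(t),\end{cases}
\qquad
w_{t+1}=w_t-\frac\eta N\sum_{i=1}^N G^i_t .
\]
The version in \cite{gu} has $\eta=K\gamma$. When we speak of \emph{exact gradients}, we mean $K=1$ and no noise.

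\section{Convergence Analysis for strongly convex objective functions}\label{sec:cvx}

Our assumptions on the objective are those of \cite{gu}, except that only the average needs to be strongly convex.

\begin{assumption}\label{as:smooth}
Each $f_i$ is convex and $L$-smooth.
\end{assumption}
\begin{assumption}\label{as:noise}
Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:sc}
The function $f$ is $\mu$-strongly convex. We write $w_*$ for its minimizer and $\kappa=L/\mu$.
\end{assumption}

To describe availability, fix an integer $d\ge1$ and divide time into \emph{windows} $I_k=\{kd+1,\dots,(k+1)d\}$, $k\ge0$. Windows appear only in the analysis. A device \emph{misses} a window if it is inactive throughout it.

\begin{definition}[Forecast]
Let $V^i_k$ be the smallest $j\ge0$ such that device $i$ does not miss $I_{k+j}$. Its \textbf{forecast} is $h^i_k(j)=\PP(V^i_k=j\mid\cF_{kd})$. We write $Z^i_k=\one\{V^i_k=1\}$.
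\end{definition}

\begin{assumption}[Forecast condition]\label{as:forecast}
There are $\theta_1,\dots,\theta_N\in(0,1]$, with minimum $\theta$, such that for all $i$ and $k$, almost surely, $V^i_k<\infty$ and
\[
\sum_{j\ge1}\big(h^i_k(j+1)-(1-\theta_i)h^i_k(j)\big)_+\le\frac{\theta^2}{100}.
\]
\end{assumption}

\begin{assumption}[Clustering of returns]\label{as:cluster}
Let $M_k=\frac1N\sum_{i}Z^i_k/\theta_i$. The constant $\Gamma\ge1$ satisfies $\E[Z^i_kM_k\mid\cF_{kd}]\le\Gamma\,h^i_k(1)$ almost surely, for all $i$ and $k$.
\end{assumption}

Assumption~\ref{as:forecast} asks that the forecast decay geometrically from $j=1$ on, up to a small total defect. It says nothing about $h^i_k(0)$. Assumption~\ref{as:cluster} always holds with $\Gamma=1/\theta$. If devices return independently with probabilities $\cO(\theta_i)$, it holds with $\Gamma=\cO(1+1/(N\theta))$.

Write $\Delta_t=\E f(w_t)-f(w_*)$, and define
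\[
\tau_*=\frac d\theta,\qquad
\bar\tau=\sup_{t}\frac1N\sum_{i=1}^N\E\,\tau(t,i),\qquad
D=\frac1N\sum_{i=1}^N\norm{\nabla f_i(w_*)}^2 .
\]
Absences have exponential tails at scale $\tau_*$ (Lemma~\ref{lem:avail}). The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0>0$ with the following property. Let Assumptions~\ref{as:smooth} to~\ref{as:cluster} hold, and suppose that
\[
0<\eta\le\frac1{1000\,d\,\Gamma L},\qquad
\Lambda:=\big(\gamma L(K-1)\big)^2\big(\kappa+\Gamma\eta^2L^2\tau_*^2\big)\le c_0 .
\]
Set $\rho=\min\{\eta\mu/4,\ 1/(1000\tau_*)\}$ and $W_T=\sum_{t<T}(1+\rho)^t$. For every positive multiple $T$ of $d$, \mifa{} satisfies
\begin{align*}
\frac1{W_T}\sum_{t<T}(1+\rho)^t\Delta_t=\cO\bigg(&\frac{\norm{w_0-w_*}^2/\eta+\eta L\tau_*^2\Delta_0}{W_T}\\
&+\Big(\eta(\bar\tau+1)+\Gamma L\eta^2\tau_*^2\Big)\frac{\sigma^2}{NK}
+\frac\Lambda L\Big(D+\frac{\sigma^2}K\Big)\bigg),
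\end{align*}
where the hidden constant is universal. By convexity, the same bound holds for $\E f(\overline w_T)-f(w_*)$, where $\overline w_T=W_T^{-1}\sum_{t<T}(1+\rho)^tw_t$.
\end{theorem}

The last term is the local drift. It vanishes for $K=1$, and in general it is made small through $\gamma$ alone. Taking $\eta$ as large as the theorem and the noise term allow, we reach accuracy $\epsilon$ after
\begin{equation}\label{eq:rounds}
T=\tO\bigg(\tau_*+d\,\Gamma\kappa+\frac{(\bar\tau+1)\sigma^2}{\mu NK\epsilon}+\frac{\tau_*\sigma}{\mu}\sqrt{\frac{\Gamma L}{NK\epsilon}}\bigg)
\end{equation}
rounds. The third term has the form of the leading term in \cite{gu}.

With exact gradients only the first two terms remain. In that case $\sum_t(1+\rho)^t\Delta_t$ is finite for some $\rho=\Omega(1/(\tau_*+d\Gamma\kappa))$, so the last iterate converges linearly. No choice of $\eta$ improves this exponent.

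\begin{proposition}\label{prop:lower}
Let $d\ge1$, $0<\theta\le1/2$, $N\le1/\theta$ and $\Gamma=1/(N\theta)$. There is a process satisfying Assumptions~\ref{as:forecast} and~\ref{as:cluster} with these parameters, and for each $L\ge\mu>0$ a quadratic problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:sc}, such that \mifa{} with exact gradients and any $\eta>0$ has
\[
\sum_{t\ge0}\Big(1+\frac{128}{\tau_*+d\Gamma\kappa}\Big)^t\Delta_t=\infty .
\]
\end{proposition}

One might hope that it is enough for every device to have some chance of participating in every round. The next example shows that the decay in Assumption~\ref{as:forecast} is needed as well.

\begin{proposition}\label{prop:flat}
For every $n\ge3$ there is a process with the following properties, for $d=1$. Each device is active in each round with conditional probability at least $1/n$. Every forecast is non-increasing in $j$. Assumption~\ref{as:cluster} holds with $\theta_i=1/n$ and $\Gamma=2$. Nevertheless, for each $\eta\ge27/(nL)$, \mifa{} with exact gradients fails to converge on some problem whose local losses are identical, strongly convex and $L$-smooth.
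\end{proposition}

\begin{remark}
If $\tau(t,i)\le\tau_{\max}$ always, take $d=\tau_{\max}+1$. Then $V^i_k=0$, so $\theta=\Gamma=1$, and we recover the IAG bound $\tO(\kappa(\tau_{\max}+1))$ for convex components. For uniform independent sampling of one device, $d=\Gamma=1$ and $\theta=1/N$, and we recover the SAG bound $\tO(N+\kappa)$.
\end{remark}

\begin{remark}[Idea of the proof]
A stored gradient defines a tangent plane of $f_i$. As the model moves, a gap opens between $f_i$ and this plane. Regard the squared aggregated gradient as kinetic energy, and the gaps, weighted by return probabilities, as potential energy. By convexity, returns can raise the expected kinetic energy only at the expense of the potential energy, up to second-order terms. Decaying forecasts make the total decrease. Returns after short absences may be adversarial, but monotonicity of $\nabla f_i$ makes them dissipative on every sample path. The second-order terms span only three windows, which is why $d$ limits the learning rate.
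\end{remark}

\subsection{Case Study: random wake-ups and adversarial sessions}

Our first model assumes randomness only for the moment at which an absent device comes back.

\begin{definition}\label{def:wake}
A process has \textbf{random wake-ups} with window $d$, rates $p_i>0$ and spread $R\ge1$ if the following holds for each $k\ge1$. Given $\cF_{kd}$, the devices that missed $I_{k-1}$ appear in $I_k$ independently, with probabilities $q^i_k\in[p_i,Rp_i]$ that may depend on the history. If such a device also misses $I_k$, then $q^i_{k+1}\le q^i_k(1+q^i_k/2)$.
\end{definition}

Everything else may be chosen by an adversary, including how long a device stays and which rounds of a window it uses.

\begin{theorem}\label{thm:wake}
Under Definition~\ref{def:wake}, Assumptions~\ref{as:forecast} and~\ref{as:cluster} hold with $\theta_i=p_i/2$ and $\Gamma=2R+2/(Np_{\min})$, where $p_{\min}=\min_ip_i$. With exact gradients, the number of rounds is therefore
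\[
\tO\Big(Rd\kappa+\frac d{p_{\min}}\Big(1+\frac\kappa N\Big)\Big).
\]
\end{theorem}

Independent on/off Markov devices satisfy the definition with $d=R=1$, where $p_i$ is the probability of switching on. This includes the Bernoulli model of \cite{gu}. For $N\ge1/p_{\min}$, the learning rate can be of order $1/L$, as under full participation. The bound is then $\tO(\kappa+1/p_{\min})$, however slowly the chains mix. Daily cycles are covered by taking a day as the window.

\subsection{Case Study: mixing participation}

We next show that the forecast condition follows from mixing, without any Markov or reversibility assumption. Divide time into \emph{slots} $\{jm+1,\dots,(j+1)m\}$, $j\ge0$, and let $z^i_j$ indicate that device $i$ is active at some time in slot $j$.

\begin{definition}\label{def:mix}
A process \textbf{mixes in $m$ rounds} if for each $i$ there is a law on $\{0,1\}^2$, whose first coordinate has mean $\alpha_i>0$, with the following property. For all $j$, almost surely, the conditional law of $(z^i_{j+1},z^i_{j+2})$ given $\cF_{jm}$ is within total variation distance $\alpha_i^2/2$ of that law.
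\end{definition}

Every stationary uniformly mixing process in which each device appears has this property for some $m$. With $\alpha_{\min}=\min_i\alpha_i$, the quantity $m/\alpha_{\min}$ is the time scale on which the rarest device appears.

\begin{theorem}\label{thm:mix}
If the process mixes in $m$ rounds, then Assumption~\ref{as:forecast} holds with
\[
d=\cO\big(m\log(2/\alpha_{\min})\big),\qquad \tau_*=\cO(d+m/\alpha_{\min}).
\]
Moreover, Assumption~\ref{as:cluster} holds (1) with $\Gamma=18+\tau_*/(dN)$ if the devices evolve independently given the past, and (2) with $\Gamma=\max\{1,S\tau_*/N\}$ if at most $S$ devices are active in each round $t\ge1$.
\end{theorem}

In case (1), the number of rounds with exact gradients is $\tO(m\kappa+\tau_*(1+\kappa/N))$. Case (2) includes SAG along a Markov chain.

\begin{corollary}\label{cor:markov}
Let the single active device follow an irreducible aperiodic Markov chain on $[N]$, with mixing time $t_{\rm mix}$ and maximal expected hitting time $t_{\rm hit}$. Put $t_1=t_{\rm hit}+t_{\rm mix}$. With exact gradients, the number of rounds is
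\[
\tO\big(t_1+\kappa\,t_{\rm mix}(1+t_1/N)\big),
\]
where logarithms of the smallest stationary probability are also hidden.
\end{corollary}

For the lazy walk on a regular expander, $t_{\rm mix}=\cO(\log N)$ and $t_{\rm hit}=\cO(N)$. The bound becomes $\tO(N+\kappa)$, as for independent sampling.

\section{Non-convex local objective functions}

Our proof uses convexity of every $f_i$, not only of $f$. Without it, the learning rate must shrink with the length of the absences, even under independent participation.

\begin{proposition}\label{prop:nonconvex}
Let $N$ be even and $0<p\le1/2$. Let half of the devices be always active, and let each of the others be active independently with probability $p$ in each round. There are $L$-smooth quadratics $f_i$, with $f$ being $L/4$-strongly convex, on which \mifa{} with exact gradients has $\sup_t\Delta_t=\infty$ for every $\eta>8p/L$.
\end{proposition}

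For $N\ge1/p$ and convex $f_i$, Theorem~\ref{thm:wake} allows a learning rate of order $1/L$ on the same process.

\section{Conclusions and Discussions}

For convex local losses, long absences add to the optimization cost of \mifa{} but need not multiply it. The learning rate is limited by how far ahead returns can be forecast and by how strongly they cluster. For exact gradients this answers the question of \cite{gu}: the time scale of the longest absences cannot be removed, but under Assumption~\ref{as:forecast} with bounded $\Gamma$ it appears only as an additive term.

Several questions remain. Our lower bounds concern \mifa{}, not all algorithms, and we have not considered acceleration. We do not know whether the last term of \eqref{eq:rounds} is tight. Choosing $\eta$ requires an upper bound on $d\Gamma L$, and it would be useful to adapt to this quantity. Finally, we do not cover heavy-tailed absences or availability that reacts to gradient noise.

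\appendix

\section{Proof of Theorem~\ref{thm:main}}

We first prove inequalities for a single window. We then combine them to bound the error caused by staleness, and insert this bound into the usual distance recursion. Throughout, $C$ denotes a universal constant that may change from line to line.

\subsection{Additional notation}

Let $F_i=f_i/N$, $\ell=L/N$, $H=\eta d$ and $\iota=\theta^2/100$. Write
\[
\mathrm{Br}_i(x,y)=F_i(x)-F_i(y)-\ip{\nabla F_i(y)}{x-y}.
\]
Let $m^i_t$ be the tangent plane of $F_i$ at $w_{t-\tau(t,i)}$. The \emph{gap} $\Phi^i_t=F_i-m^i_t$ is nonnegative, convex and $\ell$-smooth. Put
\[
m_t=\sum_im^i_t,\quad g_t=\nabla m_t,\quad b_t=\sum_i\Phi^i_t(w_t),\quad v_t=\frac1N\sum_iG^i_t,\quad e_t=v_t-g_t .
\]
Thus $w_{t+1}=w_t-\eta(g_t+e_t)$, where $g_t$ aggregates the exact stale gradients and $e_t$ contains noise and drift. For $k\ge0$ define
\begin{gather*}
B^i_k=\Phi^i_{kd}(w_{kd}),\qquad \delta^i_k=\nabla\Phi^i_{kd}(w_{kd}),\qquad \pi^i_k=\E[Z^i_kB^i_k],\qquad \pi_k=\sum_i\pi^i_k,\\
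a_k=\max_{kd\le t\le(k+1)d}\E b_t,\qquad \psi_k=\E\,m_{kd}(w_{kd})-f(w_*),\\
u_k=\eta\sum_{t=kd}^{(k+1)d-1}\E\norm{v_t}^2,\qquad \varepsilon_k=\frac1d\sum_{t=kd}^{(k+1)d-1}\norm{e_t}^2 .
\end{gather*}
Quantities with a negative window index are zero. All iterates have finite second moments, so all expectations below are finite.

By independence, Assumptions~\ref{as:forecast} and~\ref{as:cluster} remain valid when we also condition on the gradient samples of rounds up to $kd$. The variables $B^i_k$ and $\varepsilon_{k-1}$ are determined by this information. We use this without further comment.

\subsection{Preliminary lemmas}

\begin{lemma}[Smooth functions]\label{lem:smooth}
If $\Phi\ge0$ is $\ell$-smooth, then $\norm{\nabla\Phi(x)}^2\le2\ell\Phi(x)$ and $\Phi(y)\le2\Phi(x)+\ell\norm{y-x}^2$. In particular, $\norm{\nabla F_i(x)-\nabla F_i(y)}^2\le2\ell\,\mathrm{Br}_i(x,y)$.
\end{lemma}
\begin{proof}
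We have $0\le\Phi(y)\le\Phi(x)+\ip{\nabla\Phi(x)}{y-x}+\frac\ell2\norm{y-x}^2$. Minimizing over $y$ gives the first claim. Young's inequality then gives the second. For the third, take $\Phi=\mathrm{Br}_i(\cdot,y)$.
\end{proof}

\begin{lemma}[Availability]\label{lem:avail}
For all $i,k,t$ and all $j,l\ge1$:
\begin{enumerate}
\item[(a)] $\theta\,\PP(V^i_k\ge j\mid\cF_{kd})\le h^i_k(j)+\iota$;
\item[(b)] $\E[M_k\mid\cF_{kd}]\le\Gamma$;
\item[(c)] $\PP(\tau(t,i)\ge l)\le4\cdot2^{-l/(3\tau_*)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $V^i_k<\infty$, the sum of $h^i_k(j'+1)-(1-\theta_i)h^i_k(j')$ over $j'\ge j$ equals $\theta_i\PP(V^i_k\ge j\mid\cF_{kd})-h^i_k(j)$. By Assumption~\ref{as:forecast} it is at most $\iota$.

(b) Multiply Assumption~\ref{as:cluster} by $1/(N\theta_i)$ and sum over $i$. This gives $\E[M_k^2\mid\cF_{kd}]\le\Gamma\,\E[M_k\mid\cF_{kd}]$. Now apply Jensen's inequality.

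(c) Conditionally on $\cF_{kd}$, part (a) gives $\PP(V^i_k\ge j+1)\le(1-\theta)\PP(V^i_k\ge j)+\iota$. Let $J=1+\lceil1/\theta\rceil\in[2,3/\theta]$. The conditional probability of missing the next $J$ windows is at most $e^{-1}+\iota/\theta<1/2$. An interval of $l$ rounds contains at least $l/d-2$ full windows, and hence at least $l/(3\tau_*)-2$ disjoint groups of $J$ consecutive windows.
\end{proof}

\begin{lemma}[Short intervals]\label{lem:short}
Let $s<t$, let $y=\nabla F_i(w_t)-\nabla F_i(w_s)$, and let $\bar g$ be the mean of $g_s,\dots,g_{t-1}$. Then
\[
H\ip{\bar g}{y}\le-\frac d{t-s}\,\mathrm{Br}_i(w_t,w_s)+\frac{\ell H^2}{2d}\sum_{r=s}^{t-1}\norm{e_r}^2 .
\]
\end{lemma}
\begin{proof}
With $\bar e$ the mean of $e_s,\dots,e_{t-1}$, we have $H\bar g=-\frac d{t-s}(w_t-w_s)-H\bar e$. By Lemma~\ref{lem:smooth},
\[
\ip{w_t-w_s}y=\mathrm{Br}_i(w_t,w_s)+\mathrm{Br}_i(w_s,w_t)\ge\mathrm{Br}_i(w_t,w_s)+\frac{\norm y^2}{2\ell}.
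\]
Also $-H\ip{\bar e}y\le\frac{d\norm y^2}{2\ell(t-s)}+\frac{\ell H^2(t-s)}{2d}\norm{\bar e}^2$. Combine these and apply Jensen's inequality to $\norm{\bar e}^2$.
\end{proof}

\subsection{The descent lemmas for one window}

A \emph{return} in $I_k$ is a pair $(t,i)$ with $t\in I_k$ and $i\in\cA(t)$. It is \emph{long} if $k\ge1$, device $i$ missed $I_{k-1}$, and $t$ is its first active round in $I_k$. Thus device $i$ has exactly $Z^i_{k-1}$ long returns in $I_k$.

The \emph{anchor} of a long return is $s=(k-1)d$. The anchor of any other return is the previous active round $s$ of the device. For a fixed device, the intervals $[s,t)$ of its returns in $I_k$ are disjoint and lie in $[(k-1)d,(k+1)d)$.

A return changes $g$ by the \emph{near part} $\nabla F_i(w_t)-\nabla F_i(w_s)$ and, if it is long, also by the \emph{far part} $\delta^i_{k-1}$. Let $X_k$ be the sum of the norms of all near and far parts in $I_k$, and put
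\[
\cN_k=\sum_{\text{returns }(t,i)\text{ in }I_k}\frac d{t-s}\,\mathrm{Br}_i(w_t,w_s).
\]

\begin{lemma}[Energy]\label{lem:energy}
For all $k\ge0$,
\begin{align}
\frac H2\E\big[\norm{g_{(k+1)d}}^2-\norm{g_{kd}}^2\big]
\le{}&\sum_i\Big[(1-\theta_i)\pi^i_{k-2}-\Big(1-\frac{\theta_i}8\Big)\pi^i_{k-1}\Big]+\iota a_{k-2}-\E\cN_k\notag\\
&+H\,\E[X_k(X_k+X_{k-1}+X_{k-2})]\notag\\
&+LH^2\,\E\Big[\frac{\varepsilon_k+\varepsilon_{k-1}}2+4\Gamma\varepsilon_{k-2}\Big],\label{eq:energy}\\
\E X_k^2\le{}&8L\,\E\cN_k+4L\Gamma\sum_i\theta_i\pi^i_{k-1}.\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
\emph{Far parts.} We first show that for each $j\ge1$ and each $i$ there is an average $\bar g$ of vectors $g_r$ with $(j-1)d\le r<jd$ such that
\begin{equation}\label{eq:far}
H\ip{\bar g}{\delta^i_j}\le\one\{V^i_{j-1}\ge1\}B^i_{j-1}-\Big(1-\frac{\theta_i}8\Big)B^i_j+\frac{4\ell H^2}{\theta_i}\varepsilon_{j-1}.
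\end{equation}
Suppose that $i$ missed $I_{j-1}$, and let $\bar g,\bar e$ be the means over the whole range. Then $\Phi^i_{jd}=\Phi^i_{(j-1)d}$, and convexity of this function gives
\[
H\ip{\bar g+\bar e}{\delta^i_j}=\ip{w_{(j-1)d}-w_{jd}}{\delta^i_j}\le B^i_{j-1}-B^i_j .
\]
Moreover,
\[
H|\ip{\bar e}{\delta^i_j}|\le H\sqrt{2\ell B^i_j\varepsilon_{j-1}}\le\frac{\theta_i}8B^i_j+\frac{4\ell H^2}{\theta_i}\varepsilon_{j-1},
\]
so \eqref{eq:far} holds. Otherwise, let $s$ be the last active round of $i$ in $I_{j-1}$. If $s=jd$, then $\delta^i_j=0$ and $B^i_j=0$. If $s<jd$, apply Lemma~\ref{lem:short} with $t=jd$, noting that $t-s\le d$ and $\mathrm{Br}_i(w_t,w_s)=B^i_j$. This proves \eqref{eq:far}. The index $j=0$ needs no estimate, since $\delta^i_0=0$ and $B^i_0=0$.

\emph{Proof of \eqref{eq:energy}.} We start from
\[
\tfrac12\norm{g_{(k+1)d}}^2-\tfrac12\norm{g_{kd}}^2\le\ip{g_{(k+1)d}}{g_{(k+1)d}-g_{kd}}=\sum_y\ip{g_{(k+1)d}}y,
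\]
where $y$ runs over all parts in $I_k$. In each summand, replace $g_{(k+1)d}$ by the average $\bar g$ from Lemma~\ref{lem:short} for a near part, or from \eqref{eq:far} with $j=k-1$ for a far part. All these averages use rounds in $[(k-2)d,(k+1)d)$, so
\[
\norm{g_{(k+1)d}-\bar g}\le X_k+X_{k-1}+X_{k-2}.
\]
After multiplication by $H$, the replacements cost at most the second line of \eqref{eq:energy}.

Since the intervals of each device are disjoint, the near parts contribute at most $-\cN_k+\frac12LH^2(\varepsilon_k+\varepsilon_{k-1})$. The far parts contribute at most
\[
\sum_i\Big[\one\{V^i_{k-2}=2\}B^i_{k-2}-\Big(1-\frac{\theta_i}8\Big)Z^i_{k-1}B^i_{k-1}\Big]+4LH^2M_{k-1}\varepsilon_{k-2},
\]
because $Z^i_{k-1}\one\{V^i_{k-2}\ge1\}=\one\{V^i_{k-2}=2\}$. Assumption~\ref{as:forecast} gives
\[
\E[\one\{V^i_{k-2}=2\}B^i_{k-2}]\le(1-\theta_i)\pi^i_{k-2}+\iota\,\E B^i_{k-2}.
\]
Finally use $\sum_i\E B^i_{k-2}\le a_{k-2}$ and Lemma~\ref{lem:avail}(b).

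\emph{Proof of \eqref{eq:X}.} By Cauchy--Schwarz and Lemma~\ref{lem:smooth}, the square of the sum of the norms of the near parts is at most
\[
\Big(\sum_{\text{returns in }I_k}\frac{2\ell(t-s)}d\Big)\cN_k\le4L\cN_k .
\]
For the far parts, the same argument gives
\[
\Big(\sum_iZ^i_{k-1}\norm{\delta^i_{k-1}}\Big)^2\le2LM_{k-1}\sum_i\theta_iZ^i_{k-1}B^i_{k-1}.
\]
By Assumption~\ref{as:cluster}, the expectation of the right side is at most $2L\Gamma\sum_i\theta_i\pi^i_{k-1}$. Conclude with $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\begin{lemma}[Gaps and movement]\label{lem:move}
For all $k\ge0$,
\begin{align}
a_k&\le\frac2\theta(\pi_{k-1}+\iota a_{k-1})+2HL(u_{k-1}+u_k),\label{eq:gap}\\
\frac12u_k&\le\psi_k-\psi_{k+1}+2\pi_{k-1}+2HL(u_{k-1}+u_k)+\frac H2\E\varepsilon_k.\label{eq:move}
\end{align}
\end{lemma}
\begin{proof}
For $0\le t-s\le2d$ we have
\begin{equation}\label{eq:dist}
\norm{w_t-w_s}^2\le2H\eta\sum_{r=s}^{t-1}\norm{v_r}^2 .
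\end{equation}
Let $kd\le t\le(k+1)d$, and let $s=t-\tau(t,i)$. If $s>(k-1)d$, then $\Phi^i_t(w_t)\le\ell\norm{w_t-w_s}^2$. Otherwise $V^i_{k-1}\ge1$, and Lemma~\ref{lem:smooth} gives
\[
\Phi^i_t(w_t)\le2B^i_{k-1}+\ell\norm{w_t-w_{(k-1)d}}^2 .
\]
Sum over $i$, and apply \eqref{eq:dist} and Lemma~\ref{lem:avail}(a) with $j=1$. This proves \eqref{eq:gap}.

Next, the value of the stored model evolves by the identity
\[
m_t(w_t)-m_{t-1}(w_{t-1})=-\eta\ip{g_{t-1}}{v_{t-1}}+\sum_{i\in\cA(t)}\Phi^i_{t-1}(w_t).
\]
Here $\ip{g_{t-1}}{v_{t-1}}\ge\frac12\norm{v_{t-1}}^2-\frac12\norm{e_{t-1}}^2$. For a return in $I_k$ with anchor $s$, Lemma~\ref{lem:smooth} bounds $\Phi^i_{t-1}(w_t)$ by $\ell\norm{w_t-w_s}^2$, plus $2B^i_{k-1}$ if the return is long. Sum over $t\in I_k$, and use \eqref{eq:dist} on the disjoint intervals of each device. This proves \eqref{eq:move}.
\end{proof}

\subsection{Bounding the error caused by staleness}

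Write $\omega_t=(1+\rho)^t$, $\mathcal B=\sum_{t<T}\omega_t\E b_t$ and $\mathcal D=\sum_{t<T}\omega_t\Delta_t$.

\begin{lemma}\label{lem:stale}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\mathcal B\le\frac{\mathcal D}{100}+2000\,\eta L\tau_*^2\Big(\Delta_0+\Gamma\eta\sum_{t<T}\omega_t\E\norm{e_t}^2\Big).
\]
\end{lemma}

\begin{proof}
Let $T=nd$, $\lambda=(1+\rho)^d$ and $\chi=HL+\rho d/\theta$. The hypotheses give
\[
HL\Gamma\le10^{-3},\quad \rho d\le\min\{HL,\,10^{-3}\theta\},\quad \lambda-1\le2\rho d,\quad \chi\le\min\Big\{\frac1{500},\frac{2HL}\theta\Big\}.
\]
Let $\bar\Delta_k$ be the mean of $\Delta_t$ over $kd\le t<(k+1)d$. With all sums over $0\le k<n$, define
\begin{gather*}
\sA=\sum\lambda^ka_k,\qquad\sU=\sum\lambda^ku_k,\qquad\sE=\sum\lambda^k\E\varepsilon_k,\qquad\sD=\sum\lambda^k\bar\Delta_k,\\
\sP=\sum\lambda^k\pi_{k-1}+\frac{\lambda^{n-1}\pi_{n-2}}\theta,\qquad\sZ=\frac{HL}\theta(\Delta_0+\Gamma H\sE).
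\end{gather*}
Lowering the index of a nonnegative summand by one or two multiplies such a sum by at most $\lambda^2\le2$. We also use summation by parts:
\begin{equation}\label{eq:abel}
\sum\lambda^k(x_k-x_{k+1})=x_0+(\lambda-1)\sum_{k=1}^{n-1}\lambda^{k-1}x_k-\lambda^{n-1}x_n .
\end{equation}

\emph{Step 1: gaps.} Summing \eqref{eq:gap}, and separately taking $k=n-1$ in it, gives
\begin{align}
\theta\sA&\le2\sP+0.04\,\theta\sA+6HL\sU,\label{eq:S1}\\
\lambda^{n-1}a_{n-1}&\le2\lambda^{n-1}\pi_{n-2}/\theta+0.04\,\theta\sA+6HL\sU.\label{eq:end}
\end{align}

\emph{Step 2: movement.} We have $\psi_0=\Delta_0$ and $-\psi_n\le a_{n-1}$. Lemma~\ref{lem:smooth}, applied to $f-f(w_*)$, gives $\psi_k\le\Delta_{kd}\le2\bar\Delta_k+HLu_k$. Sum \eqref{eq:move} using \eqref{eq:abel} and \eqref{eq:end}. The multiples of $\sU$ on the right total at most $13HL\sU\le\sU/4$. Hence
\begin{equation}\label{eq:S2}
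\tfrac14\sU\le\Delta_0+\tfrac12H\sE+4\rho d\,\sD+2\sP+0.04\,\theta\sA .
\end{equation}

\emph{Step 3: energy.} Let $x_k=\frac H2\E\norm{g_{kd}}^2$. Since $g_0=\nabla f(w_0)$, we have $x_0\le HL\Delta_0$. For $kd\le t<(k+1)d$ we have $\norm{g_{kd}}\le\norm{v_t}+\norm{e_t}+X_k$, and therefore
\[
x_k\le\tfrac32\big(u_k+H\E\varepsilon_k+H\E X_k^2\big).
\]
Also $\sum\lambda^kX_k(X_k+X_{k-1}+X_{k-2})\le4\sum\lambda^kX_k^2$. Summing \eqref{eq:energy} with \eqref{eq:abel} thus yields
\begin{align*}
\sum_k\lambda^k\Big(\E\cN_k&+\sum_i\Big[\Big(1-\frac{\theta_i}8\Big)\pi^i_{k-1}-(1-\theta_i)\pi^i_{k-2}\Big]\Big)\\
&\le HL\Delta_0+3\rho d\,\sU+2\iota\sA+13\Gamma LH^2\sE+5H\sum_k\lambda^k\E X_k^2 .
\end{align*}
By \eqref{eq:X}, $5H\E X_k^2\le\E\cN_k+\frac18\sum_i\theta_i\pi^i_{k-1}$. Move this to the left side. For $k<n-1$, the coefficient of $\lambda^k\pi^i_{k-1}$ is then
\[
1-\theta_i/4-\lambda(1-\theta_i)\ge\theta/2 .
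\]
For $k=n-1$ it is at least $3/4$. The left side is therefore at least $\theta\sP/4$, and
\begin{equation}\label{eq:S3}
\sP\le52\sZ+12\chi\sU+0.08\,\theta\sA .
\end{equation}

\emph{Step 4: solving the system.} From \eqref{eq:S1} and \eqref{eq:S3},
\[
\theta\sA\le130\sZ+38\chi\sU,\qquad\sP\le63\sZ+16\chi\sU .
\]
Substituting into \eqref{eq:S2} and using $34\chi\le1/8$ gives
\[
\sU\le8\Delta_0+4H\sE+32\rho d\,\sD+1056\sZ .
\]
The two bounds on $\chi$ now give $\chi\sU\le19\sZ+10^{-4}\theta\sD$. Hence $\sA\le1000\sZ/\theta+\sD/200$. The lemma follows from $\mathcal B\le2d\sA$, $d\sD\le\mathcal D$ and $d\sE\le\sum_{t<T}\omega_t\E\norm{e_t}^2$.
\end{proof}

\subsection{Deriving the convergence bound}

For $i\in\cA(t)$, write $G^i_t=\nabla f_i(w_t)+\nu^i_t+\beta^i_t$, where
\[
\nu^i_t=\frac1K\sum_{j<K}\big(\tilde\nabla f_i(w^i_{t,j})-\nabla f_i(w^i_{t,j})\big),\qquad
\beta^i_t=\frac1K\sum_{j<K}\big(\nabla f_i(w^i_{t,j})-\nabla f_i(w_t)\big).
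\]
Let $\nu_t$ and $\beta_t$ be the averages over $i$ of $\nu^i_{t-\tau(t,i)}$ and $\beta^i_{t-\tau(t,i)}$, so that $e_t=\nu_t+\beta_t$. Put
\[
\varsigma^2=\frac{\sigma^2}{NK},\qquad\mathcal S=\mathcal D+\mathcal B,\qquad\mathcal Q=\sum_{t<T}\omega_t\E\norm{\beta_t}^2 .
\]
Lemma~\ref{lem:smooth}, applied to $f-f(w_*)$ and to $f-m_t$, gives
\begin{equation}\label{eq:g}
\E\norm{g_t}^2\le4L(\Delta_t+\E b_t).
\end{equation}

\paragraph{Bounding the noise.}
Conditionally on $\cF_\infty$, the vectors $\nu^i_t$ are pairwise orthogonal in $L^2$, have second moment at most $\sigma^2/K$, and satisfy $\E\ip{\nu^i_t}{w_t-w_*}=0$. In particular $\E\norm{\nu_t}^2\le\varsigma^2$.

For $j<t$, let $\nu_{t,j}$ be the part of $\nu_t$ contributed by devices with $\tau(t,i)\ge t-j$. Expanding each $w_t-w_{t-\tau(t,i)}$ into steps gives
\[
-\E\ip{\nu_t}{w_t-w_*}=\eta\sum_{j<t}\E\ip{\nu_{t,j}}{\nu_j+g_j+\beta_j}.
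\]
The devices in $\nu_{t,j}$ hold the same stored noise at times $j$ and $t$. Hence
\[
\E\ip{\nu_{t,j}}{\nu_j}=\E\norm{\nu_{t,j}}^2\le\frac{\varsigma^2}N\sum_i\PP(\tau(t,i)\ge t-j),
\]
and these terms sum over $j$ to at most $\bar\tau\varsigma^2$. For the other terms we use Cauchy--Schwarz, Lemma~\ref{lem:avail}(c) and $\sum_{l\ge1}(1+\rho)^l2^{-l/(6\tau_*)}\le C\tau_*$. Their weighted sum is at most
\[
C\eta\tau_*\varsigma\sum_{j<T}\omega_j\sqrt{\E\norm{g_j+\beta_j}^2}
\le\sum_{j<T}\omega_j\Big(\frac{\E\norm{g_j+\beta_j}^2}{100L}+CL\eta^2\tau_*^2\varsigma^2\Big).
\]
Together with \eqref{eq:g}, this gives
\begin{equation}\label{eq:noise}
-\sum_{t<T}\omega_t\E\ip{\nu_t}{w_t-w_*}\le0.08\,\mathcal S+\frac{\mathcal Q}{50L}+\big(\eta\bar\tau+CL\eta^2\tau_*^2\big)\varsigma^2W_T .
\end{equation}

\paragraph{Bounding the drift.}
Let $\zeta=\gamma L(K-1)$. Taking $c_0\le1/4$ ensures $\zeta\le1/2$. For $K=1$ there is no drift, so let $K\ge2$. Condition on $\cF_\infty$ and on the samples before round $t$, and let $\varrho$ be the largest $L^2$ norm of $w^i_{t,j}-w_t$ over $j<K$. Then
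\[
\varrho\le\gamma(K-1)\big(\norm{\nabla f_i(w_t)}+L\varrho\big)+\gamma\sigma\sqrt{K-1}.
\]
So the conditional second moment of $\beta^i_t$ is at most $L^2\varrho^2\le8\zeta^2(\norm{\nabla f_i(w_t)}^2+2\sigma^2/K)$. Comparing each stale gradient with the gradients at $w_t$ and at $w_*$, Lemma~\ref{lem:smooth} gives
\[
\frac1N\sum_i\E\norm{\nabla f_i(w_{t-\tau(t,i)})}^2\le6L(\E b_t+\Delta_t)+3D .
\]
Therefore
\begin{equation}\label{eq:drift}
\mathcal Q\le48\zeta^2\big(L\mathcal S+(D+\sigma^2/K)W_T\big).
\end{equation}

\paragraph{Combining the bounds.}
Let $r_t=\E\norm{w_t-w_*}^2/(2\eta)$. Since $m_t\le f$, we have $\ip{g_t}{w_t-w_*}\ge f(w_t)-f(w_*)-b_t$. Expanding $r_{t+1}$ gives
\[
\Delta_t\le r_t-r_{t+1}+\E b_t+\frac\eta2\E\norm{v_t}^2-\E\ip{\nu_t+\beta_t}{w_t-w_*}.
\]
Strong convexity gives $\rho r_t\le\Delta_t/4$ and $-\E\ip{\beta_t}{w_t-w_*}\le\Delta_t/8+4\E\norm{\beta_t}^2/\mu$. Sum with weights $\omega_t$, and use \eqref{eq:g} and \eqref{eq:noise}:
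\[
\mathcal D\le r_0+\tfrac38\mathcal D+\mathcal B+0.1\,\mathcal S+\frac5\mu\mathcal Q+C\big(\eta(\bar\tau+1)+L\eta^2\tau_*^2\big)\varsigma^2W_T .
\]
Insert Lemma~\ref{lem:stale}, with $\E\norm{e_t}^2\le2\varsigma^2+2\E\norm{\beta_t}^2$. The coefficient of $\mathcal D$ on the right is less than $1/2$, so
\[
\mathcal S\le C\Big[r_0+\eta L\tau_*^2\Delta_0+\big(\eta(\bar\tau+1)+\Gamma L\eta^2\tau_*^2\big)\varsigma^2W_T+\Big(\frac1\mu+\Gamma L\eta^2\tau_*^2\Big)\mathcal Q\Big].
\]
By \eqref{eq:drift}, the last term in the bracket is at most $48\Lambda\big(\mathcal S+(D+\sigma^2/K)W_T/L\big)$. For $c_0$ small enough, the multiple of $\mathcal S$ can be moved to the left. Since $\mathcal D\le\mathcal S$, dividing by $W_T$ proves Theorem~\ref{thm:main}.\qed

\section{Proofs for the case studies}

\subsection{Proof of Theorem~\ref{thm:wake}}

Wake-up probabilities are at least $p_i$, so $V^i_k<\infty$. Condition on $\cF_{kd}$, fix $j\ge1$, and write $q=q^i_{k+j}$. Then $h^i_k(j)=\E[\one\{V^i_k\ge j\}q]$, and
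\[
h^i_k(j+1)\le\E\big[\one\{V^i_k\ge j\}(1-q)\,q\,(1+q/2)\big]\le(1-p_i/2)\,h^i_k(j).
\]
This is Assumption~\ref{as:forecast}. For $i'\ne i$, conditioning first on $\cF_{(k+1)d}$ gives $\E[Z^i_kZ^{i'}_k]\le Rp_{i'}h^i_k(1)$. Hence $\E[Z^i_kM_k]\le(2R+2/(Np_i))\,h^i_k(1)$. The number of rounds follows from \eqref{eq:rounds}.\qed

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

Let a window consist of $n=\lceil C_0\log(2/\alpha_{\min})\rceil$ slots, where $C_0$ is a large universal constant. Set
\[
\theta_i=1-e^{-n\alpha_i/8}\ge\tfrac19\min\{1,n\alpha_i\}.
\]
Then $d=nm$, $\tau_*\le9(d+m/\alpha_{\min})$ and $\iota=\theta^2/100\ge\alpha_{\min}^2/8100$.

Fix a device and drop its index. Let $\phi$ be the probability of $(0,1)$ under its reference law. Condition on the history before a window, and number the slots from the start of that window. Let $Y$ be the first slot in which the device is active, and let $S_j=\PP(Y\ge j)$.

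The event $\{Y\ge j\}$ is determined before slot $j$ begins. Definition~\ref{def:mix} therefore gives, for $j\ge0$,
\begin{gather}
S_{j+2}\le(1-\alpha/2)S_j,\qquad S_{j+1}-S_{j+2}\le2\alpha S_j,\label{eq:m1}\\
|\PP(Y=j+2)-\phi S_j|\le\tfrac12\alpha^2S_j+2\alpha(S_j-S_{j+1}).\label{eq:m2}
\end{gather}
For \eqref{eq:m2}, we wrote $\PP(Y=j+2)$ as
\[
\PP(Y\ge j,\,z_{j+1}=0,\,z_{j+2}=1)-\PP(Y=j,\,z_{j+1}=0,\,z_{j+2}=1)
\]
and bounded the second term by $\PP(Y=j,\,z_{j+2}=1)$. By \eqref{eq:m1}, $Y<\infty$ almost surely.

If $S_n\le\iota$, the sum in Assumption~\ref{as:forecast} is at most $S_{2n}\le\iota$, as required. So suppose that $S_n>\iota$, and fix a small universal constant $\alpha_0$. For $C_0$ large enough, two facts follow. First, $\alpha\le\alpha_0$, since otherwise $S_n\le(1-\alpha_0/2)^{\lfloor n/2\rfloor}\le\iota$. Second, $S_{j+1}\ge S_j/2$ for some $j\le n-3$, since otherwise $S_n\le2^{2-n}\le\iota$.

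Whenever $S_{j+1}\ge S_j/2$, \eqref{eq:m1} gives $S_{j+2}\ge(1-4\alpha)S_{j+1}\ge S_{j+1}/2$. By induction, $S_{j+1}\ge(1-4\alpha)S_j$ for all $j\ge n-2$. To estimate $\phi$, observe that
\[
\PP(z_3=1)\le\PP(z_1=z_3=1)+\PP(z_1=0,z_2=1)+\PP(z_2=0,z_3=1).
\]
This gives $\alpha-\alpha^2/2\le(3\alpha/2)^2+2\phi+\alpha^2$, so $\phi\ge\alpha/3$. Also $\phi\le\PP(z_2=1)+\alpha^2/2\le2\alpha$.

It now follows from \eqref{eq:m2} that the hazards $\varrho_j=\PP(Y=j)/S_j$ satisfy $|\varrho_j-\phi|\le C\alpha^2$ for $j\ge n$. For $\alpha_0$ small they are at least $\alpha/4$. Thus, for $j\ge n$ and $C_0$ large,
\[
\frac{\PP(Y=j+n)}{\PP(Y=j)}=\frac{\varrho_{j+n}}{\varrho_j}\prod_{l=j}^{j+n-1}(1-\varrho_l)\le e^{C\alpha-n\alpha/4}\le1-\theta_i .
\]
Summing over the slots of a window shows that every term in Assumption~\ref{as:forecast} is zero.

It remains to bound $\Gamma$. A union bound gives $h^i_k(1)\le\min\{1,2n\alpha_i\}\le18\theta_i$. For independent devices, $\E[Z^i_kM_k\mid\cF_{kd}]\le(18+1/(N\theta))\,h^i_k(1)$, which is claim (1). In case (2), at most $Sd$ devices appear in a window, so $M_k\le Sd/(N\theta)=S\tau_*/N$.\qed

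\subsection{Proof of Corollary~\ref{cor:markov}}

Let $p_*$ be the smallest stationary probability. After $jt_{\rm mix}$ steps from any state, the chain is within total variation distance $2^{-j}$ of stationarity. Use the stationary laws as reference laws, so that $\alpha_i\ge p_*$. Then Definition~\ref{def:mix} holds with $m=t_{\rm mix}\lceil\log_2(2/p_*^2)\rceil$.

By Markov's inequality, the stationary chain visits $i$ within $2t_{\rm hit}$ rounds with probability at least $1/2$. A union bound over slots gives $\lceil2t_{\rm hit}/m\rceil\alpha_i\ge1/2$, so $m/\alpha_i\le4t_{\rm hit}+2m$. Apply Theorem~\ref{thm:mix}(2) with $S=1$, and then \eqref{eq:rounds}.\qed

\section{Proof of Proposition~\ref{prop:lower}}

After round $0$, let device $1$ be active only in rounds $d,2d,\dots$, independently with probability $\theta$. Let all other devices be always active. The assumptions hold with $\theta_1=\theta$, $\theta_i=1$ for $i>1$, and $\Gamma=1/(N\theta)$. Put $\rho=128/(\tau_*+d\Gamma\kappa)$ and $\lambda=(1+\rho)^d\ge1+\rho d$. Note that $d\Gamma\kappa=\tau_*\kappa/N$.

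\paragraph{The case $\kappa<N$.}
Take $f_i(w)=\mu w^2/2$ and $w_0=1$. Here $\rho d\ge64\theta$, so $\lambda(1-\theta)\ge1$. Hence device $1$ has not returned by round $t$ with probability at least $(1+\rho)^{-t}$. Until it returns, the iterates follow the deterministic recursion
\[
w_{t+1}=w_t-\eta\mu\big((1-1/N)w_t+1/N\big),
\]
whose solution does not tend to $0$. So the series diverges.

\paragraph{The case $\kappa\ge N$.}
Take $f_1(x,y)=Lx^2/2+N\mu y^2/2$, $f_i=0$ for $i>1$, and $w_0=(1,1)$. Between two appearances of device $1$, a coordinate is multiplied by $1-cG$. Here $G\ge1$ is geometric with mean $1/\theta$, and $c=\eta dL/N$ for $x$, while $c=\eta d\mu$ for $y$. Keeping only the rounds in which device $1$ appears, we see that the series diverges if
\[
Q(c)=\E\big[\lambda^G(1-cG)^2\big]\ge1
\]
for one of the two values of $c$.

If $c=\eta dL/N\ge2\theta$, then $Q(c)\ge(1-c/\theta)^2\ge1$. Otherwise consider $c=\eta d\mu<2/(\Gamma\kappa)$. Since $\rho d\ge64/(\Gamma\kappa)$, we have $\lambda\ge1+32c$. If $c\ge\theta/16$, then $\lambda(1-\theta)\ge1$ and $Q(c)=\infty$. If $c<\theta/16$, then $\E G^2\le2/\theta^2$ gives
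\[
Q(c)\ge\E[(1+8cG)(1-2cG)]\ge1+6c/\theta-32c^2/\theta^2\ge1 .
\]
This completes the proof.\qed

\section{Proof of Proposition~\ref{prop:flat}}

Take $N=n(n+1)/2$ devices, divided into classes $a=0,\dots,n-1$ of sizes $n-a$. In each round $t\ge1$, one uniformly random member of each class is active and moves to class $0$. Every other device moves up one class. The class sizes are preserved.

The forecast of a device in class $a$ is uniform on $\{0,\dots,n-a-1\}$. Exactly $n$ devices are active per round, so $M_k\le n^2/N\le2$. This proves the stated properties of the process.

Let $c=2(n+1)\sin^2(\pi/n)\le27/n$, and take $f_i(w)=cw^2/(2\eta)$, which is $L$-smooth. With $w_t=1$ for $t\le0$, the iterates are deterministic:
\[
w_{t+1}=w_t-c\sum_{a=0}^{n-1}\frac{n-a}N\,w_{t-a}.
\]
Writing $P(z)=\sum_a\frac{n-a}Nz^a$ and taking differences, we obtain
\[
\sum_{t\ge0}(w_{t+1}-w_t)z^t=\frac{-c}{1-z+czP(z)}.
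\]
At $z=e^{2\pi\mathrm i/n}$ we have $(1-z)P(z)=n/N$ and $(1-z)^2/z=-4\sin^2(\pi/n)=-cn/N$. So the denominator vanishes there. A power series whose coefficients tend to zero has no pole on the unit circle. Hence $w_t$ does not converge.\qed

\section{Proof of Proposition~\ref{prop:nonconvex}}

Give the always active devices $f_i(w)=-Lw^2/4$ and the others $f_i(w)=Lw^2/2$. Then $f(w)=Lw^2/8$. Let $w_0=1$, $c=\eta L$ and $x_t=\E w_t$. Let $y_t=\E w_{t-\tau(t,i)}$ for a device of the second kind. Since participation in round $t$ is independent of the past,
\[
y_t=(1-p)y_{t-1}+px_t,\qquad x_{t+1}=(1+c/4)x_t-(c/2)y_t,
\]
with $y_{-1}=1$.

The linear map $(x_t,y_{t-1})\mapsto(x_{t+1},y_t)$ has positive trace. Its determinant is $(1+c/4)(1-p)$, which exceeds $1$ for $c>8p$. Its characteristic polynomial takes the value $cp/4>0$ at $1$. If the eigenvalues are not real, they have modulus greater than $1$. If they are real, they are positive, lie on the same side of $1$, and have product greater than $1$.

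In both cases every nonzero orbit is unbounded. Since $y_t$ is an average of $x_0,\dots,x_t$, the sequence $x_t$ is unbounded. Finally, $\Delta_t\ge Lx_t^2/8$.\qed

\end{document}
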